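# Sharp KKT Complexity of the Moreau-Gap Relaxation under Power-Type Lower-Level Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of computing an $\varepsilon$-KKT point of the $\delta$-relaxed Moreau-gap formulation of a bilevel program depends on $\delta$. Alcantara, Inoue and Takeda prove an $\widetilde O(\varepsilon^{-3})$ bound for each fixed $\delta>0$. They verify their constraint qualification for convex lower levels without nonconstant affine segments. We quantify this condition by requiring curvature at least $\mu t^\alpha s^\beta$ on segments of length $t$ and slope $s$, both truncated at one.

For Lipschitz-gradient data with normalized constants and proximal parameter, we determine the dimension-free oracle complexity jointly in $\varepsilon$, $\delta$ and $\mu$, up to a factor depending only on $\alpha$ and $\beta$. The result holds when $\sqrt\delta+\varepsilon$ is small and the relevant curvature is not exponentially small in $1/(\sqrt\delta+\varepsilon)$. A polynomial bound uniform in $\delta$ exists if and only if $\beta<1$, and its optimal exponent is then $1+2(1+\alpha)/(1-\beta)$. Among these classes, the cubic rate is therefore uniform in $\delta$ only in the strongly convex case. The upper bound is deterministic. The lower bound covers randomized methods with free exact lower-level solves.

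## 1 Introduction

Many learning tasks, including meta-learning and the tuning of sample weights, lead to problems of the form
$$
\min_{x\in X,\,y\in Y} f(x,y)\qquad\text{s.t.}\qquad y\in\operatorname*{arg\,min}_{z\in Y}g(x,z).
$$
Here $X$ and $Y$ are compact and convex, $f$ and $g$ have Lipschitz gradients, and $g(x,\cdot)$ is convex. The Moreau envelope reformulation [6] expresses the lower-level (LL) condition as $H(x,y)\le0$ for a smooth nonnegative gap function $H$. Since this constraint is degenerate, it is usually relaxed to $H\le\delta$.

Alcantara, Inoue and Takeda [1] compute an $\varepsilon$-KKT point of the relaxation with $\widetilde O(\varepsilon^{-3})$ first-order operations. Their analysis allows weakly convex lower levels and rests on the extended no-nonzero-abnormal-multiplier constraint qualification (ENNAMCQ). They prove that ENNAMCQ holds for every $\delta>0$ when $g(x,\cdot)$ is convex and has no nonconstant affine segment. This covers strictly convex problems and their softmax few-shot model.

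That bound treats $\delta$ as a constant. A feasible point is only guaranteed to be $O(\sqrt\delta)$-close to LL stationarity, so an accurate solution requires a small $\delta$. An example in [1, Appendix D.2] shows that the ENNAMCQ margin can vanish as $\delta\downarrow0$. It does not tell us whether the problem itself becomes harder or only the analysis deteriorates. We therefore ask:

> *What is the optimal KKT complexity as a joint function of the accuracy and the relaxation level, and when does it remain polynomial as the relaxation vanishes?*

### 1.1 Our approach and contributions

A convex lower level has no nonconstant affine segment exactly when its curvature along segments is bounded below by a positive function of their length and slope (Proposition 3). We call this function a *curvature modulus* and focus on moduli of power type, $\mu t^\alpha s^\beta$. All results use the normalization in Assumption 1 and proximal parameter one. The dimension and diameter of $X$ are unrestricted.

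- **An upper bound for every curvature modulus.** We combine a prox-linear exact-penalty method with occasional LL proximal steps that restore feasibility. For fixed $\delta>0$, it uses $O(\varepsilon^{-2})$ oracle calls, with no logarithmic factor (Theorem 7).

- **A matching lower bound.** For power-type moduli, in the parameter range (6), no randomized method improves on the bound's joint dependence on $\varepsilon$, $\delta$ and $\mu$ (Theorem 8 and Corollary 9). The hard instances have a scalar LL variable and satisfy ENNAMCQ for every $\delta>0$.

- **A threshold for uniformity in $\delta$.** For $\beta<1$, the optimal $\delta$-uniform complexity has order $\varepsilon^{-1-2(1+\alpha)/(1-\beta)}$. For $\beta\ge1$, no polynomial $\delta$-uniform bound exists (Corollary 10).

**Table 1.** Special cases. The third column holds in the range (6). In the fourth, $\mu$ and $\Delta$ are fixed and $\varepsilon\downarrow0$.

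| LL class | $(\alpha,\beta)$ | Optimal order at $(\varepsilon,\delta)$ | Worst case over $\delta$ |
|---|---|---|---|
| Strongly convex | $(0,0)$ | $\dfrac{\Delta}{\mu(\sqrt\delta+\mu\varepsilon)\varepsilon^2}$ | $\Theta(\varepsilon^{-3})$ |
| Uniformly convex of order $p$ | $(p-2,0)$ | $\dfrac{\Delta}{\mu(\sqrt\delta+\varepsilon)^{p-2}(\sqrt\delta+\mu\varepsilon^{p-1})\varepsilon^2}$ | $\Theta(\varepsilon^{-(2p-1)})$ |
| A class containing softmax models | $(0,2)$ | $\dfrac{\Delta}{\mu\,\delta^{3/2}\varepsilon^2}$ | $\exp(\Omega(1/\varepsilon))$ |

### 1.2 Related works

The closest work is [1], whose formulation and KKT test we adopt. MEHA [8] and the method of Lu and Mei [9] use different stationarity criteria. Wu, Gong, Hao and Liu [11] give stochastic upper bounds for hyperobjective stationarity under LL uniform convexity and further regularity.

The exponent two at a fixed relaxation level is to be expected from exact-penalty theory; see Cartis, Gould and Toint [5] and, for a recent smoothed method, [13]. Our prox-linear step comes from that theory. The restoration step is what gives the optimal bound when $\sqrt\delta$ falls below $\varepsilon$.

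Our lower bound uses the zero-chain and random-rotation framework of [4], with smooth progress indicators as in [2]. Several ingredients have close recent precedents. Wu et al. [10] split a chain into a part that carries the decrease and a bounded part that is embedded in a scalar lower level. Zhang et al. [12] nest chains through gates with disjoint supports. Kornowski [7] activates each block of a chain through an average over the preceding block.

The results in [10, 12] concern hypergradients under strong convexity and Lipschitz Hessian blocks, and [7] concerns Goldstein stationarity. Our construction must also handle the freedom that approximate complementarity leaves in $y$, while respecting a prescribed curvature modulus.

## 2 Proposed method

### 2.1 Moreau-gap reformulation

Write $w=(x,y)$ and $W=X\times Y$. Let $z=z(w)$ minimize $g(x,\cdot)+\frac12\|\cdot-y\|^2$ over $Y$, and put
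$$
H(w)=g(x,y)-g(x,z)-\tfrac12\|z-y\|^2 .
$$
For $\delta\ge0$, we consider
$$
\min_{w\in W}f(w)\qquad\text{s.t.}\qquad R(w):=H(w)-\delta\le0. \tag{1}
$$
By Danskin's theorem,
$$
\nabla R(w)=\bigl(\nabla_xg(x,y)-\nabla_xg(x,z),\ \nabla_yg(x,y)-(y-z)\bigr). \tag{2}
$$
When $x$ is fixed, $h$ denotes $g(x,\cdot)$ plus the indicator function of $Y$. Thus $\partial h(y)=\nabla_yg(x,y)+N_Y(y)$.

### 2.2 Inexact proximal evaluations

The routine $\operatorname{Prox}(x,y;\rho,\zeta)$ applies projected gradient to $g(x,\cdot)+\|\cdot-y\|^2/(2\rho)$. It returns $y'\in Y$ such that
$$
\|q'-(y-y')/\rho\|\le\zeta\quad\text{for some }q'\in\partial h(y'). \tag{3}
$$
Lemma 12 gives its stopping rule and cost. Given an approximation $\widetilde z$ of $z(w)$, we obtain $\widetilde R$ and $\widetilde\nabla R$ by substituting $\widetilde z$ for $z$ in the formulas for $R$ and $\nabla R$.

### 2.3 Exact-penalty method with lower-level restoration

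The method decreases $P=f+\Lambda[R]_+$ for a fixed weight $\Lambda\ge1$. When it stalls at an insufficiently feasible point, it takes a proximal step in the LL problem.

**Algorithm 1.** Choose $w=(x,y)\in W$ and set $\zeta=\varepsilon/(15\Lambda)$.

- **Step 0.** Replace $y$ by $\operatorname{Prox}(x,y;\sqrt\Lambda,1/\sqrt\Lambda)$.
- **Step 1.** Compute $\widetilde z=\operatorname{Prox}(x,y;1,\zeta)$, starting from the previous $\widetilde z$ if there is one.
- **Step 2.** Compute
$$
d=\operatorname*{arg\,min}_{w+d\in W}\ \langle\nabla f(w),d\rangle+\Lambda\bigl[\widetilde R+\langle\widetilde\nabla R,d\rangle\bigr]_++4\Lambda\|d\|^2 .
$$
Set $\widehat R=\widetilde R+\langle\widetilde\nabla R,d\rangle$ and replace $w$ by $w+d$.
- **Step 3.** If $\|d\|\ge\zeta$, go to Step 1. Otherwise, if $\widehat R\le\varepsilon/(2\Lambda)$, return $w$.
- **Step 4 (restoration).** Set $a=\sqrt{2(\widehat R+\delta)}$, replace $y$ by $\operatorname{Prox}(x,y;\varepsilon/(16a),1/\Lambda)$, and go to Step 1.

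The subproblem in Step 2 needs no further oracle calls. Its dual is one-dimensional, and each dual evaluation takes one projection onto $W$. We assume that it is solved exactly and do not count these projections.

## 3 Theoretical guarantees

### 3.1 Assumptions and stationarity measures

**Assumption 1.** The sets $X$ and $Y$ are nonempty, compact and convex, with $\operatorname{diam}Y\le2$. The functions $f$ and $g$ are continuously differentiable near $W$, and their gradients are $1$-Lipschitz on $W$. Each $g(x,\cdot)$ is convex on $Y$. Moreover, $\|\nabla_yf\|\le1$ on $W$ and $\max_Wf-\min_Wf\le\Delta$, where $\Delta\ge4$.

For $x\in X$ and distinct $y,y'\in Y$, define the *length*, *slope* and *curvature* of the segment $[y,y']$ to be, respectively,
$$
t=\|y-y'\|,\qquad \frac{|g(x,y)-g(x,y')|}{t},\qquad
\frac{\langle\nabla_yg(x,y)-\nabla_yg(x,y'),\,y-y'\rangle}{t^2}.
$$

**Definition 2 (Curvature modulus).** Let $\kappa:(0,\infty)^2\to(0,1]$ be nondecreasing in each argument. It is a *curvature modulus* of $g$ if every segment of length $t$ and slope $s>0$ has curvature at least $\kappa(t,s)$. For $\alpha,\beta\ge0$ and $0<\mu\le1/16$, the class $\mathcal P(\mu,\alpha,\beta)$ consists of the problems satisfying Assumption 1 with modulus
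$$
\kappa(t,s)=\mu\min\{t,1\}^\alpha\min\{s,1\}^\beta .
$$

**Proposition 3.** *Suppose Assumption 1 holds.*

*(i) A curvature modulus exists if and only if no $g(x,\cdot)$ has a nonconstant affine segment.*

*(ii) Let $g(x,\cdot)$ be a convex combination of softmax cross-entropy losses whose logits are affine in $y$. If every true label has probability at least $\mu>0$ throughout $W$, then $\mu\min\{s,1\}^2$ is a curvature modulus.*

The condition in (i) is the one shown to imply ENNAMCQ in [1, Appendix B.1]. The few-shot lower level in [1] has the form described in (ii).

**Definition 4 (Approximate KKT point, as in [1]).** A point $w\in W$ is an $\varepsilon$-KKT point of (1) if some $\lambda\ge0$ satisfies
$$
\operatorname{dist}\bigl(0,\nabla f(w)+\lambda\nabla R(w)+N_W(w)\bigr)\le\varepsilon,\qquad R(w)\le\varepsilon,\qquad|\lambda R(w)|\le\varepsilon .
$$

An algorithm knows $X$, $Y$ and all parameters. An oracle call at $w\in W$ returns $f$, $g$ and their gradients at $w$. Let $N(\varepsilon,\delta)$ be the smallest number of calls with which a randomized algorithm finds an $\varepsilon$-KKT point with probability at least $1/2$ on every problem in $\mathcal P(\mu,\alpha,\beta)$.

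### 3.2 Basic convergence properties

In this subsection, Assumption 1 holds, $0<\varepsilon\le1$, $\delta\ge0$ and $\Lambda\ge1$.

**Lemma 5 (Descent and termination).** *If $\|d\|\ge\zeta$, Step 2 decreases $P$ by at least $2\Lambda\|d\|^2$. Any point returned in Step 3 is an $\varepsilon$-KKT point.*

**Lemma 6 (Restoration).** *Suppose $g$ has curvature modulus $\kappa$ and*
$$
\Lambda\,\bar s\;\kappa\Bigl(\frac{\max\{\bar s,\varepsilon\}}{32},\frac{\bar s}3\Bigr)\ge320,
\qquad\text{where }\ \bar s:=\sqrt{2\delta+\varepsilon/\Lambda}. \tag{4}
$$
*Then every iteration that executes Step 4 decreases $P$ by at least $\varepsilon/12$.*

### 3.3 Complexity guarantees

**Theorem 7 (Upper bound).** *Suppose Assumption 1 holds and $g$ has curvature modulus $\kappa$. Let $0<\varepsilon\le1$ and $\delta\ge0$, and let $\Lambda\ge1$ satisfy (4). Then Algorithm 1 returns an $\varepsilon$-KKT point of (1) after $O(\Delta\Lambda\varepsilon^{-2})$ oracle calls. The implied constant is absolute.*

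Since $\bar s\ge\sqrt{2\delta}$, for each fixed $\delta>0$ one can satisfy (4) with $\Lambda$ independent of $\varepsilon$.

For power-type moduli, let $0<\varepsilon\le1/4$ and $0\le\delta\le1/4$, with $\delta>0$ if $\beta\ge1$. Define
$$
r_0=\sqrt\delta+\varepsilon,\qquad
\ell_0=\begin{cases}\sqrt\delta+(\mu\varepsilon^{1+\alpha})^{1/(1-\beta)},&\beta<1,\\ \sqrt\delta,&\beta\ge1,\end{cases}
\qquad \kappa_0=\mu\,r_0^\alpha\,\ell_0^\beta. \tag{5}
$$
These are the length, slope and curvature that govern the problem. They satisfy $\ell_0\le r_0<1$ and $\kappa_0\le1/16$.

**Theorem 8 (Lower bound).** *For all $\alpha,\beta\ge0$ there is $c>0$, depending only on $\alpha$ and $\beta$, with the following property. Suppose the parameters in (5) satisfy*
$$
r_0\log(1/\kappa_0)\le c. \tag{6}
$$
*Then, for every randomized algorithm making at most $c\Delta/(\kappa_0\ell_0\varepsilon^2)$ oracle calls, some problem in $\mathcal P(\mu,\alpha,\beta)$ makes its probability of returning an $\varepsilon$-KKT point at most $1/4$.*

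*In this problem, $X$ is a Euclidean ball, $Y=[-1,1]$, and $g(x,\cdot)$ is strictly convex. The conclusion holds even if a call at $(x,y)$ reveals $f$, $g$ and their gradients on the entire slice $\{x\}\times Y$.*

The stronger oracle supplies exact LL solutions and exact Moreau evaluations. The dimension and radius of $X$ depend on the parameters. When $\beta=0$, the hard instances also satisfy the curvature bound on segments of slope zero, so they belong to the usual strongly or uniformly convex classes.

**Corollary 9 (Optimal complexity).** *For the parameters in (5), Algorithm 1 with a suitable $\Lambda$ uses $O(\Delta/(\kappa_0\ell_0\varepsilon^2))$ calls on $\mathcal P(\mu,\alpha,\beta)$. If (6) holds, then*
$$
N(\varepsilon,\delta)=\Theta\Bigl(\frac{\Delta}{\mu\,r_0^{\alpha}\,\ell_0^{1+\beta}\,\varepsilon^2}\Bigr).
$$
*All implied constants depend only on $\alpha$ and $\beta$.*

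**Corollary 10 (Uniformity in the relaxation level).** *Fix $\mu,\alpha,\beta,\Delta$ and let $\varepsilon\downarrow0$. If $\beta<1$, then*
$$
\sup_{0<\delta\le1/4}N(\varepsilon,\delta)=\Theta\bigl(\varepsilon^{-1-2(1+\alpha)/(1-\beta)}\bigr),
$$
*and $N(\varepsilon,0)$ has the same order. If $\beta\ge1$, the supremum is at least $\exp(\Omega(1/\varepsilon))$.*

## 4 Overview of the hard instance

The upper level pushes the scalar $y$ upward. The constraint stops it in a region of width about $r_0$, where the LL slope is at most of order $\ell_0$ and the LL curvature has order $\kappa_0$. The multiplier is then at least of order $1/(\kappa_0\ell_0)$, and it amplifies small variations of $g$ in $x$.

Convexity limits the amplitude of these variations, so one long hard chain cannot be placed in $g$. We use three nested levels of chains. The outer level carries the decrease of $f$. Its coordinates are released one at a time by the inner levels, which have small amplitude and are stored in $g$.

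Approximate complementarity causes a second difficulty. It lets the algorithm move $y$ by about $\varepsilon$, whereas a chain at the finest scale can act only on a window of width about $\ell_0$. We therefore give every window its own copy of the finest chain, on separate coordinates. Their Hessians lie in separate blocks and do not accumulate when $g$ is integrated across the windows.

The three levels have lengths of order $\Delta/r_0$, $r_0/\ell_0$ and $1/(\kappa_0\varepsilon^2)$. Their product is the bound in Theorem 8.

## 5 Conclusion

For convex lower levels with power-type curvature, we have determined the price of a small Moreau-gap relaxation in the range (6). The cubic rate improves to a quadratic rate at each fixed $\delta>0$. Among these classes, a cubic rate uniform in $\delta$ is possible only when $\alpha=\beta=0$.

The lower bounds carry over to any larger class, including weakly convex ones. They are worst-case statements and do not assert that softmax models themselves are hard. We have not determined the dependence on the proximal parameter or the effect of Lipschitz Hessians.

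## Appendix A. Mathematical preliminaries

Assumption 1 is in force in Appendices A and B.

**Lemma 11.** *The map $z(\cdot)$ is $\sqrt2$-Lipschitz and $\nabla R$ is $4$-Lipschitz. For $p=y-z(w)$ and every $q\in\partial h(y)$,*
$$
p\in\partial h(z(w)),\qquad h(y)-h(z(w))\ge\|p\|^2,\qquad\|p\|\le\sqrt{2H(w)}\le\|q\|. \tag{7}
$$

*Proof.* Adding the optimality inequalities of two proximal problems and using convexity gives
$$
\|z(w)-z(w')\|\le\|x-x'\|+\|y-y'\|;
$$
see also [1, Appendix A.1]. The two components of $(\nabla_xg(x,z),\,y-z)$ therefore have Lipschitz constants at most $\sqrt3$ and $1+\sqrt2$. This map is thus $3$-Lipschitz, and (2) shows that $\nabla R$ is $4$-Lipschitz.

The inclusion in (7) is the optimality condition for $z$. The subgradient inequalities give $\|p\|^2\le h(y)-h(z)\le\langle q,p\rangle$. Subtracting $\|p\|^2/2$ yields the bounds on $H$. ∎

**Lemma 12.** *Started within distance $D$ of the exact proximal point, $\operatorname{Prox}(x,y;\rho,\zeta)$ uses $O((1+\rho)\log(2+D/\zeta))$ oracle calls. For $\rho=1$, its output $\widetilde z$ satisfies*
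$$
\|\widetilde z-z(w)\|\le\zeta,\qquad0\le R(w)-\widetilde R\le\zeta^2/2,\qquad\|\widetilde\nabla R-\nabla R(w)\|\le2\zeta. \tag{8}
$$

*Proof.* The proximal objective $\psi$ is $\rho^{-1}$-strongly convex and $L$-smooth with $L=1+1/\rho$. With stepsize $1/L$, the $j$th projected-gradient iterate $z^j$ is within $DL^{-j/2}$ of the minimizer [3, Theorem 10.29].

The vector $\nabla\psi(z^{j+1})-\nabla\psi(z^j)+L(z^j-z^{j+1})$ belongs to $\nabla\psi(z^{j+1})+N_Y(z^{j+1})$. Its norm is at most
$$
2L\|z^{j+1}-z^j\|\le4DL^{1-j/2}.
$$
Return $z^{j+1}$ once the left side is at most $\zeta$. This gives (3), and the cost bound follows from $\log L\ge1/(1+\rho)$. For $\rho=1$, strong convexity gives the first two bounds in (8), and (2) gives the third. ∎

*Proof of Proposition 3.* (i) By convexity, a segment has curvature zero exactly when $g(x,\cdot)$ is affine on it. Hence a modulus excludes nonconstant affine segments.

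Conversely, suppose there are no such segments. The triples $(x,y,y')$ with length at least $t$ and slope at least $s$ form a compact set, on which the curvature is continuous and lies in $(0,1]$. Let $\kappa(t,s)$ be its minimum, or $1$ if the set is empty.

(ii) Traverse a segment at unit speed. For one sample, let $d$ be the velocity of the logits, $(p_j)$ the softmax probabilities, $i$ the true label, and $\bar d=\sum_jp_jd_j$. The loss has first derivative $\bar d-d_i$ and second derivative
$$
\sum_jp_j(d_j-\bar d)^2\ge\mu(\bar d-d_i)^2 .
$$
Average over the samples and the segment, and apply Jensen's inequality. ∎

## Appendix B. Proofs for the upper bound

### B.1 Lemma 5: Descent and termination

Let $w^+=w+d$. By Lemma 11 and (8),
$$
|R(w^+)-\widehat R|\le\zeta^2/2+2\zeta\|d\|+2\|d\|^2\le\zeta^2+4\|d\|^2. \tag{9}
$$
The model in Step 2 is $8\Lambda$-strongly convex, and $\widetilde R\le R(w)$. Hence
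$$
\langle\nabla f(w),d\rangle+\Lambda[\widehat R]_+\le\Lambda[R(w)]_+-8\Lambda\|d\|^2 .
$$
Together with (9) and the smoothness of $f$, this gives
$$
P(w^+)\le P(w)-3\Lambda\|d\|^2+\Lambda\zeta^2, \tag{10}
$$
which proves the first claim.

Now let $\|d\|<\zeta$. By optimality of $d$, there is $\lambda\in[0,\Lambda]$ with
$$
0\in\nabla f(w)+\lambda\widetilde\nabla R+8\Lambda d+N_W(w^+),
$$
where $\lambda=0$ if $\widehat R<0$ and $\lambda=\Lambda$ if $\widehat R>0$. Consequently,
$$
\begin{aligned}
\operatorname{dist}\bigl(0,\nabla f(w^+)+\lambda\nabla R(w^+)+N_W(w^+)\bigr)&\le\zeta+6\Lambda\zeta+8\Lambda\zeta\le\varepsilon,\\
|R(w^+)-\widehat R|&\le5\zeta^2\le\varepsilon/(45\Lambda).
\end{aligned} \tag{11}
$$
If $\widehat R\le\varepsilon/(2\Lambda)$, then $R(w^+)\le\varepsilon$. Moreover, either $\lambda=0$ or $\widehat R\ge0$, so $|\lambda R(w^+)|\le\varepsilon/2+\varepsilon/45\le\varepsilon$. ∎

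### B.2 Lemma 6: Restoration

Let $w^+=(x,y)$ be the point entering Step 4, and let $\bar\kappa$ be the value of $\kappa$ in (4). Here $\lambda=\Lambda$ and $a>\bar s$. In particular, $\Lambda a\ge320$.

Put $p=y-z(w^+)$. The $y$-component of (11) provides $q\in\partial h(y)$ with $\|q-p\|\le2/\Lambda$. Also, $|\sqrt{2H(w^+)}-a|\le\sqrt{10}\,\zeta\le1/\Lambda$. By (7),
$$
\|p\|\ge a-3/\Lambda\ge a/2,\qquad\|q\|\le a+3/\Lambda .
$$

The segment $[z(w^+),y]$ has length and slope at least $\|p\|\ge\bar s/2$. If $\bar s\ge\varepsilon$, its curvature is at least $\bar\kappa$. Monotonicity of $N_Y$ then gives $2/\Lambda\ge\|q-p\|\ge\bar\kappa\bar s/2$, contradicting (4). Hence $\bar s<\varepsilon$, and so $\Lambda\bar\kappa\varepsilon\ge320$.

Let $y'$ be the output of Step 4, with $q'$ as in (3) and $\rho=\varepsilon/(16a)$. Put $D=\|y-y'\|$. Let $k\ge0$ be the curvature of $[y,y']$, with $k=0$ if $D=0$. Then
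$$
kD^2\le\langle q-q',y-y'\rangle\le(\|q\|-D/\rho+1/\Lambda)D .
$$
It follows that $D/\rho+kD\le a+4/\Lambda$, which is also trivially true when $D=0$. Therefore
$$
D\le\varepsilon/8,\qquad\|q'\|\le D/\rho+1/\Lambda\le a+5/\Lambda-kD .
$$

If $D\le\varepsilon/32$, then $\|q'\|\le a/2+1/\Lambda\le2a/3$. Thus $a^2-\|q'\|^2\ge a^2/2\ge\varepsilon/(2\Lambda)$.

If $D>\varepsilon/32$, the slope of $[y,y']$ is at least
$$
\langle q',y-y'\rangle/D\ge D/\rho-1/\Lambda\ge a/3 .
$$
Hence $k\ge\bar\kappa$ and $kD\ge\bar\kappa\varepsilon/32\ge10/\Lambda$. It follows that $\|q'\|\le a-\bar\kappa\varepsilon/64$. By (4), $a^2-\|q'\|^2\ge a\bar\kappa\varepsilon/64\ge5\varepsilon/\Lambda$.

In both cases, (7) gives
$$
R(x,y')\le\tfrac12\|q'\|^2-\delta\le\widehat R-\varepsilon/(4\Lambda),
$$
and the right side is positive. By (11), Step 4 decreases $\Lambda[R]_+$ by at least $\varepsilon/4-\varepsilon/45$. It increases $f$ by at most $D\le\varepsilon/8$. By (10), the preceding Step 2 increases $P$ by at most $\varepsilon/225$. The net decrease exceeds $\varepsilon/12$. ∎

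### B.3 Theorem 7: Oracle complexity

After Step 0, (3) provides a subgradient of norm at most $3/\sqrt\Lambda$. By (7), $P-\min_Wf\le\Delta+5$ at this point. Step 0 and the first Step 1 cost $O(\Lambda/\varepsilon)$ calls. We charge each later Step 1 to the preceding iteration.

Suppose that iteration has $\|d\|\ge\zeta$. The warm start is within $\zeta+\sqrt2\|d\|$ of the new proximal point. The cost is therefore $O(\log(2+\|d\|/\zeta))=O(\|d\|^2/\zeta^2)$, while $P$ decreases by at least $2\Lambda\|d\|^2$.

Suppose instead that it executes Step 4. Then $\rho\le\varepsilon/\bar s\le\sqrt\Lambda$. Lemma 12 with $D=2$ bounds the cost by $O(\Lambda/\varepsilon)$, while $P$ decreases by at least $\varepsilon/12$.

In both cases, the cost is $O(\Lambda/\varepsilon^2)$ times the decrease of $P$. The total decrease is at most $\Delta+5$, so the method terminates within the claimed number of calls. By Lemma 5, its output is an $\varepsilon$-KKT point. ∎

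## Appendix C. Proof of the lower bound

### C.1 Three nested chains

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix smooth, odd, nondecreasing functions $\sigma$ and $\omega$, constant on $[6,\infty)$, such that
$$
\sigma=0\ \text{on }[-1,1],\qquad\sigma'=1\ \text{on }[2,5],\qquad\omega'=1\ \text{on }[-2,2].
$$
Call a number *low*, *moving* or *high* according as its absolute value lies in $[0,2)$, $[2,5]$ or $(5,\infty)$. Call it *idle* if its absolute value is below $1$.

For a vector $v$, define
$$
S(v)=\sum_k\sigma(v_k),\qquad
\Gamma_k(v)=\chi\Bigl(1-\sum_{i<k}\chi(5-|v_i|)\Bigr)\,\chi(3-|v_k|).
$$
For $v\in\mathbb R^{2N}$, also define
$$
E(v)=\chi\Bigl(\frac1N\sum_{k>N}\chi(|v_k|-4)\Bigr).
$$
These smooth functions have the following properties.

- **(G1)** On the support of $\Gamma_k$, we have $|v_k|\le3$ and $|v_i|\ge4$ for all $i<k$. The supports are therefore pairwise disjoint.
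- **(G2)** The gradient and Hessian of $\Gamma_k$ have norms bounded by an absolute constant. Each partial derivative of $E$ is $O(1/N)$.
- **(G3)** If no entry is moving, then $E$ and all $\Gamma_k$ are locally constant. In this case, $\Gamma_k=1$ if $v_k$ is the first low entry, and $\Gamma_k=0$ otherwise. If all entries are high, then $E=1$.
- **(G4)** The functions $S$, $\Gamma_k$ and $E$ do not change when one entry varies within $(-1,1)$. If the last $N$ entries are idle, then $E=0$.

Only the first assertion of (G2) needs an argument. Let $\Sigma=\sum_{i<k}\chi(5-|v_i|)$. Its Hessian is diagonal and bounded. Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$, and thus $\|\nabla\Sigma\|^2\le2\|\chi''\|_\infty\Sigma$. The derivatives of $\chi(1-\Sigma)$ vanish unless $\Sigma\le1$, which proves the claim.

Let $N_1,N_2,N_3$ be positive integers. The coordinates of our construction are
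$$
u\in\mathbb R^{N_1},\qquad v^j\in\mathbb R^{2N_2},\qquad\xi^{jki}\in\mathbb R^{2N_3},
$$
where $1\le j\le N_1$, $1\le k\le2N_2$ and $-2N_2\le i\le2N_2$. The index $i$ will label the windows. For absolute constants $K_1,K_2,K_3>0$, set
$$
\begin{aligned}
F(\xi,\eta)&=\frac1{N_3}\Bigl[K_3S(\xi)+\sum_l\Gamma_l(\xi)\omega(\xi_l)\Bigr]+E(\xi)\omega(\eta),\\
\Psi_*&=\sum_j\Gamma_j(u)\Bigl[\frac{K_2}{N_2}S(v^j)+E(v^j)\omega(u_j)\Bigr],\\
\Psi_i&=\sum_j\Gamma_j(u)\sum_k\Gamma_k(v^j)\,F(\xi^{jki},v^j_k).
\end{aligned}
$$
Call weights $\theta_i\ge0$ *admissible* if $\theta_*:=\sum_i\theta_i\in[1/3,3]$ and $\max_i\theta_i\ge1/9$. For such weights, put
$$
\Phi_\theta=K_1S(u)+\theta_*\Psi_*+\frac1{N_2}\sum_i\theta_i\Psi_i .
$$

**Lemma 13 (A large partial derivative).** *The constants $K_1,K_2,K_3$ can be chosen so that the following holds. If $\theta$ is admissible and $u_{N_1}$ is idle, there is a coordinate of absolute value at most $5$ in which $\Phi_\theta$ has partial derivative at least*
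$$
\frac13,\qquad\frac1{9N_2},\qquad\text{or}\qquad\frac1{9N_2N_3},
$$
*according as the coordinate is of type $u$, $v$ or $\xi$.*

*Proof.* Write $\Phi_\theta=K_1S(u)+\sum_j\Gamma_j(u)B_j$, where
$$
B_j=\theta_*E(v^j)\omega(u_j)+\frac1{N_2}\Bigl[\theta_*K_2S(v^j)+\sum_k\Gamma_k(v^j)\sum_i\theta_iF(\xi^{jki},v_k^j)\Bigr].
$$
We choose the constants in turn, using (G1) and (G2).

When $\xi_l$ is moving, $\partial_{\xi_l}F\ge(K_3-O(1))/N_3$. Choose $K_3$ to make this at least $1/N_3$. Then $F$ and $\partial_\eta F$ are bounded by absolute constants.

When $v_k^j$ is moving, it follows that $\partial_{v_k^j}B_j\ge\theta_*(K_2-O(1))/N_2$. Choose $K_2$ to make this at least $\theta_*/N_2$. Then $B_j$ and $\partial_{u_j}B_j$ are bounded by absolute constants. Finally, choose $K_1$ so that $\partial_{u_j}\Phi_\theta\ge1$ whenever $u_j$ is moving.

We now descend through the levels, using (G3) and $\sigma',\omega'\ge0$.

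1. If an entry of $u$ is moving, we are done. Otherwise, let $u_j$ be the first low entry. Locally, $\Phi_\theta=K_1S(u)+B_j$.
2. If an entry of $v^j$ is moving, we are done. If all are high, then $\partial_{u_j}\Phi_\theta\ge\theta_*$. Otherwise, let $v_k^j$ be the first low entry, and choose $i$ with $\theta_i\ge1/9$.
3. If an entry of $\xi^{jki}$ is moving, its partial derivative is at least $\theta_i/(N_2N_3)$. If all are high, then $\partial_{v_k^j}\Phi_\theta\ge\theta_i/N_2$. Otherwise, the first low entry has partial derivative at least $\theta_i/(N_2N_3)$. ∎

We next order the coordinates by giving each a label.

- For $k\le N_2$, the coordinate $\xi_l^{jki}$ has label $(j,k,\min\{l,N_3\})$, and $v_k^j$ has label $(j,k,N_3)$.
- The coordinate $u_j$, and all $v_k^j$ and $\xi_l^{jki}$ with $k>N_2$, have label $(j,N_2,N_3)$.

The *rank* of a coordinate is the position of its label in lexicographic order. Ranks run from $1$ to $T:=N_1N_2N_3$, and $u_{N_1}$ has rank $T$.

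**Lemma 14 (Chain property).** *Let $1\le m\le T$. On the open convex set where all coordinates of rank at least $m$ are idle, $S(u)$, $\Psi_*$ and all $\Psi_i$ are independent of the coordinates of rank greater than $m$.*

*Proof.* By (G4), a coordinate of rank greater than $m$ can act only through its factor $\omega$. We show that the coefficient of this factor vanishes.

The factor $\omega(u_j)$ is multiplied by $E(v^j)$, and $\omega(v_k^j)$ is multiplied by $E(\xi^{jki})$. In each case, the entries read by $E$ have the same rank as the coordinate in question. They are idle, so $E=0$.

The factor $\omega(\xi_l^{jki})$ is multiplied by $\Gamma_j(u)\Gamma_k(v^j)\Gamma_l(\xi^{jki})$. Its rank exceeds one, so $(j,k,l)\ne(1,1,1)$. Define its predecessor to be $\xi_{l-1}^{jki}$ if $l>1$, to be $v_{k-1}^j$ if $l=1<k$, and to be $u_{j-1}$ if $l=k=1$. The predecessor's rank is smaller by at most one, so it is idle. By (G1), the coefficient vanishes. ∎

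### C.2 The bilevel problem

We use a small absolute constant $c_0\in(0,1]$, fixed in Lemma 15, and a large constant $A=A(\alpha,\beta)\ge3$, fixed in Lemma 16. Set
$$
b=\sqrt{2\delta},\qquad r=13r_0,\qquad\nu=\min\{1/4,A\kappa_0\},
$$
$$
N_1=\Bigl\lfloor\frac\Delta r\Bigr\rfloor,\qquad N_2=\Bigl\lfloor\frac r{b+2\nu r}\Bigr\rfloor,\qquad N_3=\Bigl\lfloor\frac{c_0^2}{324\,\nu\varepsilon^2}\Bigr\rfloor,\qquad\ell=\frac r{N_2}.
$$
Since $\kappa_0\le\min\{\nu,1/16\}$, condition (6) with sufficiently small $c$ implies
$$
r\Bigl(3+\log\frac1{4\nu}\Bigr)\le\frac12,\qquad\delta+\varepsilon<\frac1{512},\qquad\varepsilon\le\frac{c_0^2}{18}. \tag{12}
$$
Thus $N_1,N_2,N_3\ge1$, and $b+2\nu r\le\ell\le\min\{r,\,2(b+2\nu r)\}$.

We also have
$$
r_0\kappa_0\le2^{1+\alpha}\ell_0. \tag{13}
$$
This is immediate if $\varepsilon\le\sqrt\delta$. Otherwise, it follows from $r_0\le2\varepsilon$ and $\mu\varepsilon^{1+\alpha}\le\ell_0^{1-\beta}$. Hence $\ell=O(\ell_0)$, and for some $c'=c'(\alpha,\beta)>0$,
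$$
T\ge\frac\Delta{2r}\cdot\frac r\ell\cdot\frac{c_0^2}{648\,\nu\varepsilon^2}\ge\frac{c'\Delta}{\kappa_0\ell_0\varepsilon^2}. \tag{14}
$$

Assign to the coordinates of types $u$, $v$ and $\xi$ the respective scales
$$
a_1=\sqrt r,\qquad a_2=\sqrt{\nu r\ell},\qquad a_3=\ell\sqrt{\nu/N_3}.
$$
They satisfy
$$
a_3\sqrt{N_3}=\ell\sqrt\nu,\qquad\ell\sqrt{\nu N_2}=a_2,\qquad a_2\sqrt{N_2}=r\sqrt\nu\le a_1\le1. \tag{15}
$$

Let $M$ be the total number of coordinates, and let $U\in\mathbb R^{n\times M}$ have orthonormal columns. At $x\in\mathbb R^n$, each coordinate takes the value of the inner product of $x$ with its column, divided by its scale. This makes the functions of Section C.1 into functions of $x$.

Let $X$ be the ball of radius $B$ about the origin, and let $Y=[-1,1]$. We will choose $B$ first and then $n$. Define a profile $\phi$ by $\phi(0)=0$ and
$$
\phi'(y)=\min\bigl\{1/4,\ \nu\exp([|y|/r-3]_+)\bigr\}.
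$$
Define the windows
$$
\pi_*(y)=\min\{1,[3-|y|/r]_+\},\qquad\pi_i(y)=[1-|y/\ell-i|]_+ .
$$
They vanish outside $[-3r,3r]$, and $\pi_*=\sum_i\pi_i=1$ on $[-2r,2r]$. The hard instance is
$$
\begin{aligned}
f(x,y)&=c_0rK_1S(u)-y,\qquad g(x,y)=\int_0^y\gamma(x,y')\,dy',\\
\gamma(x,y)&=b+\phi(y)+c_0\nu\Bigl[r\pi_*(y)\Psi_*(x)+\ell\sum_i\pi_i(y)\Psi_i(x)\Bigr].
\end{aligned} \tag{16}
$$

**Lemma 15 (Regularity).** *For a sufficiently small absolute constant $c_0$, problem (16) satisfies Assumption 1. Moreover,*
$$
|\gamma-b-\phi|\le\nu r/2,\qquad\tfrac12\phi'\le\partial_y\gamma\le\tfrac32\phi'\quad\text{for a.e. }y. \tag{17}
$$

*Proof.* For a function $G$ of $x$, let
$$
[G]_a=\sup_x\max\{|G|,\ a\|\nabla G\|,\ a^2\|\nabla^2G\|\}.
$$
This quantity is nondecreasing in $a$. A bound $[G]_a=O(1)$ is preserved by products of two functions, by composition with $\chi$, and by arbitrary sums of functions with disjoint supports.

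We also use the following averaging rule. If at most $5N$ functions $G_k$ depend on disjoint groups of coordinates, then
$$
\Bigl[\frac1N\sum_kG_k\Bigr]_{a\sqrt N}\le5\max_k\,[G_k]_a. \tag{18}
$$
Indeed, their gradients are orthogonal and their Hessians occupy separate blocks.

Write $F(\xi,\eta)=F_0(\xi)+E(\xi)\omega(\eta)$. By (G1), (G2), (15) and (18), both $[F_0(\xi)]_{\ell\sqrt\nu}$ and $[E(\xi)]_{\ell\sqrt\nu}$ are $O(1)$.

Let $|e_i|\le1$. Apply (18) over the windows, separately to the terms $e_iF_0(\xi^{jki})$ and $e_iE(\xi^{jki})$. This gives
$$
\Bigl[\frac1{N_2}\sum_ie_iF(\xi^{jki},v_k^j)\Bigr]_{a_2}=O(1).
$$
Likewise, $[S(v^j)/N_2]_{r\sqrt\nu}$ and $[E(v^j)]_{r\sqrt\nu}$ are $O(1)$. Multiplying by the gates and summing over their disjoint supports, we obtain
$$
[\Psi_*]_{r\sqrt\nu}=O(1),\qquad[\Psi_i]_{\ell\sqrt\nu}=O(1),\qquad\Bigl[\frac1{N_2}\sum_ie_i\Psi_i\Bigr]_{a_2}=O(1). \tag{19}
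$$

At most two of the $\pi_i$ are positive at any point. Also, $|\pi_i'|\le1/\ell$ and $|\pi_*'|\le1/r$ almost everywhere. Hence $\gamma-b-\phi$ is $O(c_0\nu r)$, its $y$-derivative is $O(c_0\nu)$, and its $x$-gradient is $O(c_0\sqrt\nu)$. Since $\phi'\ge\nu$, this proves (17) for small $c_0$. In particular, $g(x,\cdot)$ is strictly convex.

Next, $|\int_0^y\pi_*|\le3r$ and $|\int_0^y\pi_i|\le\ell$. Using (19) with $e_i=\ell^{-1}\int_0^y\pi_i$, we find
$$
\|\nabla_{xx}^2g\|=c_0\nu\,O\Bigl(\frac{r^2}{\nu r^2}+\frac{\ell^2N_2}{a_2^2}\Bigr)=O(c_0).
$$
Together with $\partial_y\gamma\le3/8$ and $\|\nabla_x\gamma\|=O(c_0)$, this makes $\nabla g$ $1$-Lipschitz for small $c_0$.

Finally, $\|\nabla^2f\|=O(c_0r/a_1^2)=O(c_0)$. The range of $f$ has length at most $2+O(c_0rN_1)$, which is at most $\Delta$ for small $c_0$. ∎

**Lemma 16 (Curvature modulus).** *For sufficiently large $A=A(\alpha,\beta)$, problem (16) belongs to $\mathcal P(\mu,\alpha,\beta)$.*

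*Proof.* Fix $x$ and a segment $J\subset[-1,1]$ of length $t$ and slope $s\ge0$. Let $\bar\nu\ge\nu$ be the mean of $\phi'$ over $J$. By (17), the curvature of $J$ is at least $\bar\nu/2$, and
$$
s\le b+\nu r+\frac1t\int_J|\phi|. \tag{20}
$$
It suffices to show that $Q:=\mu\min\{t,1\}^\alpha\min\{s,1\}^\beta\le\bar\nu/2$, where $0^0=1$. This is clear if $\bar\nu\ge1/8$.

Assume $\bar\nu<1/8$. Then $\nu=A\kappa_0$, and $Z:=\bar\nu/\kappa_0\ge A$. Below, $C$ denotes constants that depend on $\alpha$ and $\beta$ but not on $A$.

At least half of $J$ lies outside $(-t/4,t/4)$. Thus $\phi'(t/4)\le2\bar\nu<1/4$, which implies
$$
t\le4r(3+\log2Z)\le Cr_0\log Z .
$$

Suppose $\beta\ge1$. Since $|\phi|\le\phi'$ on $[-1,1]$, (20) gives $s\le b+2\bar\nu$. If $b\le2\bar\nu$, then $Q\le4\mu\bar\nu\le\bar\nu/2$, as required. Otherwise $s\le2b\le3\ell_0$, and
$$
Q\le C\kappa_0(\log Z)^\alpha .
$$

Suppose $\beta<1$. Choose $y_0\in J$ with $\phi'(y_0)\le\bar\nu$. Direct integration shows that $|\phi|\le3r\phi'$ wherever $\phi'<1/4$, so $|\phi(y_0)|\le3r\bar\nu$. The total variation of $\phi$ on $J$ is $t\bar\nu$. By (20) and (13),
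$$
s\le b+(4r+t)\bar\nu\le C\ell_0Z\log Z,
\qquad\text{so}\qquad
Q\le C\kappa_0Z^\beta(\log Z)^{\alpha+\beta}.
$$

For large $A$, both bounds on $Q$ are at most $\kappa_0Z/2=\bar\nu/2$ for every $Z\ge A$. ∎

### C.3 Approximate KKT points of the hard instance

**Lemma 17.** *There is a radius $B$, independent of $n$ and $U$, such that $u_{N_1}$ is not idle at any $\varepsilon$-KKT point of (1) for the data (16).*

*Proof.* Let $(x,y)$ be an $\varepsilon$-KKT point with multiplier $\lambda$. We suppress $x$ in $\gamma$.

*Step 1: the point $y$ is interior.* By (12), $\phi'=1/4$ for $|y|\ge1/2$, the windows vanish there, and $b<1/16$. Hence $\gamma(-1)<0$ and $\gamma(1)\ge1/8$. The proximal point $z$ is therefore interior, and
$$
p:=y-z=\gamma(z),\qquad\partial_yR=\gamma(y)-\gamma(z).
$$
If $y=1$, then $1/8\le\gamma(1)\le\gamma(z)+p=2p$. By (7), $H\ge1/512>\delta+\varepsilon$, contradicting approximate feasibility.

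Thus $y<1$ and $N_Y(y)\subset(-\infty,0]$. Since $\partial_yf=-1$, stationarity forces $\lambda(\gamma(y)-\gamma(z))\ge1-\varepsilon>0$. Hence $y>z>-1$, the normal cone is $\{0\}$, and
$$
\tfrac12\le\lambda\bigl(\gamma(y)-\gamma(z)\bigr)\le\tfrac32. \tag{21}
$$

*Step 2: complementarity localizes $[z,y]$.* The function $\phi-r\phi'$ is nondecreasing on $[0,\infty)$ and vanishes at $r$. Thus, for $|y'|\ge r$, we have $|\phi(y')|\ge r\phi'(y')\ge\nu r$. By (17),
$$
\operatorname{sign}(y')\bigl(\gamma(y')-b\bigr)\ge\tfrac12|\phi(y')|\ge\tfrac r3\gamma'(y')\qquad\text{for a.e. }|y'|\ge r. \tag{22}
$$
Put $I=\int_z^y(\gamma-b)$. Since $\delta=b^2/2$,
$$
R=I-\tfrac12(p-b)^2 .
$$

If $z\ge r$, then $\gamma-b\ge p-b>0$ on $[z,y]$. Hence $I\ge p(p-b)\ge(p-b)^2$, and $R\ge I/2$. If $y\le-r$, then $R\le I<0$. In either case, (21) and (22) give
$$
\lambda|R|\ge\frac r6\,\lambda\bigl(\gamma(y)-\gamma(z)\bigr)\ge\frac r{12}>\varepsilon,
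$$
a contradiction.

Therefore $z<r$ and $y>-r$. It follows that
$$
0<p=\gamma(z)\le\gamma(r)\le b+2\nu r\le\ell\le r,
$$
and so $[z,y]\subset[-2r,2r]$.

*Step 3: stationarity in $x$.* Put $\theta_i=\lambda\nu\int_z^y\pi_i$. Their sum is $\theta_*=\lambda\nu p$. Since $\phi'=\nu$ on $[z,y]$, (17) and (21) give $\theta_*\in[1/3,3]$. Since $p\le\ell$, at most three weights are nonzero. The weights are therefore admissible.

By (2) and (16),
$$
\nabla_xf+\lambda\nabla_xR=c_0r\,\nabla_x\Phi_\theta .
$$
Suppose $u_{N_1}$ is idle. By Lemma 13, some column $e$ of $U$ satisfies $|\langle e,x\rangle|\le5$ and
$$
\begin{aligned}
\langle e,c_0r\nabla_x\Phi_\theta\rangle
&\ge c_0r\min\Bigl\{\frac1{3a_1},\frac1{9N_2a_2},\frac1{9N_2N_3a_3}\Bigr\}\\
&=c_0\min\Bigl\{\frac{\sqrt r}3,\frac1{9\sqrt{\nu N_2}},\frac1{9\sqrt{\nu N_3}}\Bigr\}\ge2\varepsilon .
\end{aligned}
$$
The last inequality uses $r\ge13\varepsilon$, $\nu N_2\le1/2$, (12) and the definition of $N_3$.

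It remains to account for the normal cone of $X$. Stationarity gives $\|c_0r\nabla_x\Phi_\theta+\tau x\|\le\varepsilon$ for some $\tau\ge0$, with $\tau=0$ unless $\|x\|=B$. Over all $x$ and admissible $\theta$, the norm of $c_0r\nabla_x\Phi_\theta$ has a bound $G_0$ independent of $B$, $n$ and $U$. Hence $\tau\le(G_0+1)/B$.

Choose $B>5(G_0+1)/\varepsilon$. Then $|\tau\langle e,x\rangle|<\varepsilon$, so the component of the residual along $e$ exceeds $\varepsilon$. This is a contradiction. ∎

### C.4 Theorem 8: The information argument

Take $c<c'$ in (14). The algorithm then makes at most $T-1$ calls. By adding calls if necessary, we may write the $x$-parts of its queries as $x^1,\dots,x^{T-1}$ and that of its output as $x^T$. Draw $U$ uniformly at random, independently of the algorithm's random seed.

Consider a simulated run. Its $m$th call is answered, on the entire slice, by the functions obtained from (16) by setting all coordinates of rank greater than $m$ to zero. On transcripts where the algorithm is undefined, let it choose the origin.

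In this run, $x^m$ depends only on the seed and the columns of rank less than $m$. Conditional on these, each remaining column $e$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. Thus $\mathbb E\langle e,x^m\rangle^2\le B^2/(n-M)$.

Every scale is at least $a_3$. By Chebyshev's inequality and a union bound, the event

> for every $m\le T$, all coordinates of rank at least $m$ are idle at $x^m$

fails with probability at most $TMB^2/((n-M)a_3^2)$. Choose $n$ so that this is at most $1/4$.

On this event, Lemma 14 shows that the functions used in the $m$th simulated answer agree with the true ones for all $y$ and all $x$ near $x^m$. By induction, the true and simulated runs coincide. In particular, $u_{N_1}$ is idle at the output, which is not an $\varepsilon$-KKT point by Lemma 17.

The success probability averaged over $U$ is at most $1/4$, so the same holds for some fixed $U$. By Lemmas 15 and 16, this instance belongs to $\mathcal P(\mu,\alpha,\beta)$. ∎

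## Appendix D. Proofs of the corollaries

*Proof of Corollary 9.* The lower bound is Theorem 8. For the upper bound, we verify (4) for $\Lambda=A'/(\kappa_0\ell_0)$, where $A'=A'(\alpha,\beta)\ge1$ is large. Note that $\max\{\bar s,\varepsilon\}\ge r_0/2$.

If $\sqrt\delta\ge\ell_0/2$, then $\bar s\ge\ell_0/2$. The left side of (4) is then at least $\frac12A'\,64^{-\alpha}6^{-\beta}$.

Otherwise, $\beta<1$ and $\ell_1:=(\mu\varepsilon^{1+\alpha})^{1/(1-\beta)}\ge\ell_0/2$. Hence
$$
\varepsilon\kappa_0\ge\mu\varepsilon^{1+\alpha}\ell_1^\beta=\ell_1\ge\ell_0/2,
\qquad\text{so}\qquad
\bar s\ge\sqrt{\varepsilon/\Lambda}\ge\frac{\ell_0}{2\sqrt{A'}} .
$$
The left side of (4) is then at least $\frac12(A')^{(1-\beta)/2}\,64^{-\alpha}6^{-\beta}$.

In either case, (4) holds for large $A'$, and Theorem 7 applies. ∎

*Proof of Corollary 10.* Let $\beta<1$. The product $\kappa_0\ell_0$ is continuous and nondecreasing in $\delta$, and equals $\ell_1^2/\varepsilon$ at $\delta=0$. Corollary 9 therefore gives, for all $\delta\in[0,1/4]$,
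$$
N(\varepsilon,\delta)=O\Bigl(\frac{\Delta}{\varepsilon\ell_1^2}\Bigr)
=O\bigl(\Delta\,\mu^{-2/(1-\beta)}\,\varepsilon^{-1-2(1+\alpha)/(1-\beta)}\bigr).
$$
For small $\varepsilon$, condition (6) holds at $\delta=0$ and for all sufficiently small $\delta>0$. Theorem 8 then gives the matching lower bound.

Let $\beta\ge1$, and take $\delta=\exp(-c/(2\beta\varepsilon))$ with $c$ from Theorem 8. As $\varepsilon\downarrow0$, we have $r_0\log(1/\kappa_0)\to c/4$, so (6) eventually holds. Since $\kappa_0\ell_0\le\delta$, Theorem 8 gives
$$
N(\varepsilon,\delta)\ge c\Delta\varepsilon^{-2}\exp\bigl(c/(2\beta\varepsilon)\bigr).\qquad∎
$$

## References

[1] J. H. Alcantara, M. Inoue and A. Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199, 2023.

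[3] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM Journal on Optimization* 21, 2011.

[6] L. L. Gao, J. J. Ye, H. Yin, S. Zeng and J. Zhang. Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761, 2023.

[7] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[8] R. Liu, Z. Liu, W. Yao, S. Zeng and J. Zhang. Moreau envelope for nonconvex bi-level optimization: a single-loop and Hessian-free solution strategy. *ICML*, 2024.

[9] Z. Lu and S. Mei. First-order penalty methods for bilevel optimization. *SIAM Journal on Optimization* 34, 2024.

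[10] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.

[11] Y. Wu, X. Gong, J. Hao and M. Liu. Bilevel optimization with lower-level uniform convexity: theory and algorithm. arXiv:2603.00027, 2026.

[12] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.

[13] S. Zuo, Q. Lin, W. Liu and Y. Xu. First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887, 2026.
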